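# One-Bit Markov Compression Amplifies Gradient Variance by $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** CD-Adam (Wang, Lin and Chen, 2022) runs AMSGrad on gradients that pass through Markov compression twice, once on the workers and once on the server. Its one-bit compressor, the scaled sign, has contraction constant $1-1/d$ in dimension $d$, so the known guarantee asks for mini-batches of order $d^8$. We determine the true dependence. In the worst case, the two compression stages together amplify the gradient variance by $\Theta(d^{1/4})$, for any number of workers. Consequently, a suitably tuned CD-Adam finds an $\epsilon$-stationary point with batch size $O(d^{1/4}\sigma^2/\epsilon)$ in $O(d/\epsilon)$ iterations. If the batch is smaller by a constant factor, then for every step size there is a problem on which it never finds one.

## 1 Introduction

Sending one bit per coordinate is a common way to reduce communication in distributed training. CD-Adam (Wang et al., 2022) does this in both directions. Each worker transmits the scaled sign of the difference between its stochastic gradient and a running estimate. The server treats the average of these estimates in the same way.

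This mechanism turns unbiased noise into bias, which CD-Adam controls through the batch size. Wang et al. bound the required batch by a multiple of $(1-\pi)^{-8}$, where $\pi$ is the contraction constant of the compressor. They obtain the same power in the iteration count, and their Appendix D suggests that their bound is tight. The scaled sign has $1-\pi=1/d$, so these powers decide whether the guarantee is useful in high dimension.

We analyze the scaled sign directly instead of through $\pi$. Our contributions are as follows.

- We construct a dataset with two outliers on which the compressed gradient points, on average, against the true gradient. The noise variance is only $O(d^{-1/4})$ times the squared gradient norm.
- We prove that no unbiased noise does worse. The upper bound covers both compression stages, moving gradients and heterogeneous workers. It needs only second moments and has no logarithmic factor.
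- We deduce matching upper and lower bounds of order $d^{1/4}\sigma^2/\epsilon$ on the batch size of tuned one-bit CD-Adam. The iteration bound improves from $O(d^{8.5}/\epsilon^2)$ to $O(d/\epsilon)$.

## 2 Related Work

**Markov compression with stochastic gradients:** Markov compression is the mechanism behind EF21 (Richtárik et al., 2021). The table specializes the closest guarantees to $1-\pi=1/d$. The target is $\mathbb E\|\nabla f\|^2\le\epsilon$, and other problem constants are suppressed.

| Method | Compressed links | Batch size | Iterations |
|---|---|---|---|
| CD-Adam (Wang et al., 2022) | both | $d^8\sigma^2/\epsilon^2$ | $d^{8.5}/\epsilon^2$ |
| EF21-BC (Fatkhullin et al., 2025) | both | full gradient | $d^2/\epsilon$ |
| EF21-SGD (Fatkhullin et al., 2025) | uplink | $d^2\sigma^2/\epsilon$ | $d/\epsilon$ |
| BEER (Zhao et al., 2022) | gossip | $d\sigma^2/\epsilon$ | $d/\epsilon$ |
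| CD-Adam (this paper) | both | $d^{1/4}\sigma^2/\epsilon$ | $d/\epsilon$ |

The closest lower bound is due to Fatkhullin et al. (2023). They show that a batch of size $\Omega(\sigma^2/\epsilon)$ is needed for an idealized EF21-SGD, whose state is replaced by the exact gradient, with Top-1 in the plane. Our bound concerns the actual recursion and identifies the dimension factor. They also show that applying momentum *before* compression removes the need for large batches. That is a different algorithm from CD-Adam, which applies momentum afterwards.

**Bias of sign methods:** Unscaled sign methods can fail under skewed noise (Karimireddy et al., 2019) and are closely related to medians (Chen et al., 2020). Smirnova and Kravatskiy (2026) show that the shared magnitude of the scaled sign can give an EF21 estimate the wrong average sign. Their example tracks a deterministic, oscillating $2\times2$ Muon update, and their positive results use the contraction constant. Our example also exploits the shared magnitude, but its input is independent and unbiased, and the effect grows with the dimension.

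## 3 Problem Formulation

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where $f_i=\frac1N\sum_{k=1}^N f_i(\cdot\,;k)$. In round $t$, worker $i$ draws $\tau$ of its $N$ samples uniformly without replacement, independently across rounds and workers. Their average gradient at $x_t$ is $g_t^i$. The scaled sign compressor is
$$\mathcal C(r)=\frac{\|r\|_1}{d}\operatorname{sign}(r),\qquad \operatorname{sign}(0)=1 .$$
Write $\operatorname{avg}_i$ for $\frac1n\sum_i$. With all buffers initialized at zero, CD-Adam computes
$$\hat g_t^i=\hat g_{t-1}^i+\mathcal C(g_t^i-\hat g_{t-1}^i),\qquad \hat g_t=\operatorname{avg}_i\hat g_t^i,\qquad \tilde g_t=\tilde g_{t-1}+\mathcal C(\hat g_t-\tilde g_{t-1}). \tag{1}$$
It then takes the coordinatewise AMSGrad step
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2,$$
$$\hat v_t=\max(\hat v_{t-1},v_t),\qquad x_{t+1}=x_t-\alpha\, m_t/\sqrt{\hat v_t+\nu},$$
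with constants $\alpha,\nu>0$ and $\beta_1,\beta_2\in[0,1)$.

Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ and the symbol $\lesssim$ stand for absolute constants. For an index set $J$, the restriction of a vector $p$ is $p_J$, and $W(J)=\sum_{j\in J}W_j$.

## 4 Existing Analyses and Their Drawbacks

The standard analysis starts from $\|\mathcal C(r)-r\|^2\le\pi\|r\|^2$. For a Markov compression sequence $y_t$ with input $g_t$, it gives
$$\|y_t-g_t\|\le\sqrt\pi\,\big(\|y_{t-1}-g_{t-1}\|+\|g_t-g_{t-1}\|\big).$$
Summing this recursion loses a factor $(1-\pi)^{-2}=d^2$ in mean square at each stage.

The constant $\pi=1-1/d$ is attained at $r=e_1$, so the loss cannot be repaired by a better constant. The recursion discards two facts. First, every coordinate whose error exceeds its noise moves in the right direction. Second, all coordinates move by the same amount. A large step that harms one coordinate therefore displaces the others, and their return forces another large step that repairs the harm.

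## 5 Proposed Construction

To defeat this repair, we use two consecutive large steps that cancel in all coordinates except one.

**The dataset:** Let $\lambda=d^{-1/2}$, let $R\ge12$ be an integer, and put $N=R\tau$. Define
$$o_1=\tfrac{12}{R}e_1+\tau(-6,\lambda,\dots,\lambda),\qquad o_2=\tfrac{12}{R}e_1+\tau(-6,-\lambda,\dots,-\lambda),$$
and $o_k=\frac{12}Re_1$ for $3\le k\le N$. These vectors have mean zero and variance at most $74\tau/R$.

Suppose sample $k$ has gradient $e_1+o_k$. Let $I_t^+$ and $I_t^-$ indicate that samples 1 and 2 are in the batch, and put $Z_t=I_t^+-I_t^-$. The mini-batch gradient is
$$g_t=\big(1+\tfrac{12}R-6(I_t^++I_t^-),\ \lambda Z_t,\dots,\lambda Z_t\big). \tag{2}$$
It has mean $e_1$ and variance at most $74/R$.

**Where the exponent comes from:** Heuristically, an isolated outlier lowers the first coordinate of the estimate by $\lambda$, and the next round raises it again. Two opposite outliers in consecutive rounds lower it by $\lambda+2\lambda$, and the next round restores only $\lambda$. Such pairs occur at a rate of order $R^{-2}$. Quiet rounds restore only $O(1/d)$ each. The pairs therefore dominate when $\lambda R^{-2}\gg1/d$, that is, when $R\ll d^{1/4}$.

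**Proposition 5.1.** There are absolute constants $c_0,C,d_0$ with the following property. Let $d\ge d_0$ and $R=\lfloor c_0d^{1/4}\rfloor$, and let every worker receive independent inputs (2). For all $n$ and $\tau$, with probability at least $1-2de^{-\sqrt d/2}\ge\frac12$,
$$\sum_{t=1}^T\tilde g_{t,1}\le Cd-\frac T2\qquad\text{for all }T\ge1 .$$

## 6 Convergence Analysis

We first study the recursion (1) without reference to an optimizer.

**Assumption 6.1 (Unbiased inputs).** The inputs $g_t^i=\mu_t^i+\xi_t^i$ are adapted to a filtration $(\mathcal F_t)$. Each $\mu_t^i$ is square integrable and $\mathcal F_{t-1}$-measurable, and
$$\mathbb E[\xi_t^i\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\xi_t^i\|^2\mid\mathcal F_{t-1}]\le\eta^2 .$$

**Theorem 6.2 (Tracking error).** Under Assumption 6.1, let $\mu_t=\operatorname{avg}_i\mu_t^i$ and
$$D=\operatorname{avg}_i\,\mathbb E\Big[\frac{\|\mu_1^i\|^2}{d}+\sum_{t<T}\|\mu_{t+1}^i-\mu_t^i\|^2\Big].$$
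Then
$$\sum_{t=1}^T\mathbb E\|\tilde g_t-\mu_t\|^2\le C\big(d^{1/4}\eta^2T+d^2D\big).$$

**Remark 6.3.** Both powers of $d$ are optimal. In Proposition 5.1 we have $\mu_t=e_1$ and $\eta^2\lesssim d^{-1/4}$, while the average expected squared error is at least $1/2$ for all large $T$. Lemma A.2 shows that the factor $d^2$ is also needed.

We now return to optimization.

**Assumption 6.4 (Problem class).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$. For all $i,k,x$,
$$\|\nabla f_i(x;k)\|_\infty\le G_\infty,\qquad \frac1N\sum_{l=1}^N\|\nabla f_i(x;l)-\nabla f_i(x)\|^2\le\sigma^2 .$$

**Theorem 6.5 (Upper bound).** Under Assumption 6.4, put
$$K=d+\frac1{1-\beta_1},\qquad \kappa=\sqrt{1+\frac{(49G_\infty)^2}{\nu}},\qquad G_1^2=\operatorname{avg}_i\|\nabla f_i(x_1)\|^2 .$$
With $\alpha=c\sqrt\nu/(KL)$, CD-Adam satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le C\kappa\Big(\frac{K(L\Delta+G_1^2)}T+\frac{d^{1/4}\sigma^2}{\tau}\Big).$$

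**Theorem 6.6 (Lower bound).** Let $d\ge d_0$, and fix any $n,\alpha,\nu,\beta_1,\beta_2$. Suppose
$$1\le\tau\le\frac{c\,d^{1/4}\sigma^2}{\epsilon},\qquad \epsilon\le c\,(1-\beta_1)\sqrt{1-\beta_2}\,\frac{L\Delta}{d}.$$
There is a problem satisfying Assumption 6.4, with identical workers and sample gradients of Euclidean norm at most $C\tau\sqrt\epsilon$, on which
$$\mathbb P\big(\|\nabla f(x_t)\|^2=4\epsilon\ \text{ for all }t\ge1\big)\ge\tfrac12 .$$
In particular, $\inf_t\mathbb E\|\nabla f(x_t)\|^2>\epsilon$.

**Remark 6.7.** The choice $\nu=G_\infty^2$ gives $\kappa\le50$. A batch of size $Cd^{1/4}\sigma^2/\epsilon$ then suffices, whatever the value of $G_\infty$. Theorem 6.6 shows that this order is necessary whenever $G_\infty\ge Cd^{1/4}\sigma^2/\sqrt\epsilon$ and $\epsilon$ is in the stated range. Thus it is the optimal batch size in terms of the variance, and adding workers does not reduce it.

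**Remark 6.8.** Both proofs also apply to the plain step $x_{t+1}=x_t-\gamma\tilde g_t$, which is bidirectional stochastic EF21. There $\kappa=1$, and no gradient bound is needed. For $n=1$ the server stage is lossless because $\mathcal C\circ\mathcal C=\mathcal C$. Hence one stage already costs $d^{1/4}$, and the second changes only the constant.

## 7 Conclusion

Two-way scaled-sign Markov compression amplifies variance by $\Theta(d^{1/4})$, far less than its contraction constant suggests. This fixes the worst-case batch size of tuned one-bit CD-Adam. We have not shown that the factor $d$ in the iteration count is optimal, or that the factor $\kappa$ is needed for small $\nu$. The lower bound uses large outliers, so smaller batches may suffice when $G_\infty$ is below the threshold in Remark 6.7.

## A The Scaled Sign Compressor

In this section $y_0=0$, $r_t=g_t-y_{t-1}$, $s_t=\|r_t\|_1/d$ and $y_t=y_{t-1}+s_t\operatorname{sign}(r_t)$.

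**Lemma A.1.** If $\|g_t\|_\infty\le G_\infty$ for all $t$, then $\|y_t\|_\infty\le7G_\infty$ for all $t$.

*Proof.* By homogeneity, take $G_\infty=1$. We show by induction that $\|y_t\|_\infty\le7$ and $\|y_t\|^2\le25d$.

The induction hypothesis gives $s_t\le6$. A coordinate outside $[-1,1]$ steps in the direction of zero, so $|y_{t,j}|\le\max(|y_{t-1,j}|,1+s_t)\le7$.

Since $\langle y_{t-1},\operatorname{sign}r_t\rangle\le d-ds_t$, we have
$$\|y_t\|^2\le\|y_{t-1}\|^2+ds_t(2-s_t).$$
This settles the case $s_t\ge2$. If $s_t<2$, then $\|y_{t-1}\|_1\le3d$, so $\|y_{t-1}\|^2\le21d$ and $\|y_t\|^2\le22d$. ∎

If coordinates $2,\dots,d$ of every input are equal, the same holds for $y_t$. In that case
$$s_t=|r_{t,2}|+\frac{|r_{t,1}|-|r_{t,2}|}{d},\qquad |g_{t,2}-y_{t,2}|=\frac{\big||r_{t,1}|-|r_{t,2}|\big|}{d}. \tag{3}$$

**Lemma A.2.** For $d\ge4$ and $g_t=te_1$, we have $\limsup_T\frac1T\sum_{t\le T}\|y_t-g_t\|^2\ge(d/4-1)^2$.

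*Proof.* Let $S_T=\sum_{t\le T}|r_{t,1}|$. By (3), $(d-1)\sum_{t\le T}|r_{t,2}|\le S_T$, so $\sum_{t\le T}s_t\le2S_T/d$. Thus $r_{T+1,1}\ge T-2S_T/d$. If $S_T\le dT/4$ for all large $T$, this makes $S_T$ grow quadratically, a contradiction. The claim follows from $\|y_t-g_t\|\ge|r_{t+1,1}|-1$ and Cauchy–Schwarz. ∎

## B Proofs of the Main Theorems

We may assume $\eta>0$. Extend the inputs by $\mu_t^i=\mu_T^i$ and $\xi_t^i=0$ for $t>T$. Put
$$h=d^{1/8}\eta,\qquad \Gamma=h^2T/d+dD .$$
Theorem 6.2 asserts a bound of order $d\Gamma$.

Fix one worker, drop its index, and write $y_t$ for its estimate. In statements about this worker, $D$ and $\Gamma$ are computed from its input alone. Define
$$p_t=\mu_t-y_{t-1},\qquad \delta_t=\mu_{t+1}-\mu_t,\qquad \theta_t=\operatorname{sign}(p_t+\xi_t),$$
$$s_t=\|p_t+\xi_t\|_1/d,\qquad a_t=\|p_t\|_1/d,\qquad b_t=s_t+a_t+\|\delta_t\| .$$
The error $p_t$ is $\mathcal F_{t-1}$-measurable, and
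$$p_{t+1}=p_t-s_t\theta_t+\delta_t,\qquad \|p_{t+1}-p_t\|_\infty\le b_t,\qquad a_{t+1}\le b_t . \tag{4}$$
All these quantities are square integrable. Split the coordinates into
$$B_t=\{j:|\xi_{t,j}|\ge|p_{t,j}|/2\},\qquad A_t=[d]\setminus B_t .$$
On $A_t$ we have $\theta_{t,j}=\operatorname{sign}p_{t,j}$. Moreover,
$$\|(p_t)_{A_t}\|_1\le2ds_t,\qquad \|(p_t)_{B_t}\|\le2\|\xi_t\| . \tag{5}$$

The following five lemmas are proved in Appendix C.

**Lemma B.1.**

(a) For arbitrary sequences $\mu_t,\xi_t$ and every $k$,
$$\sum_{t\le k}s_t^2\lesssim\frac{\|p_1\|^2}d+\sum_{t\le k}\Big(\frac{\|\xi_t\|^2}d+\|\delta_t\|_\infty^2\Big).$$

(b) Under Assumption 6.1, $\ \sum_{t\le T+1}\mathbb Eb_t^2\lesssim\eta^2T/d+D\le d^{-1/4}\Gamma$.

(c) Under Assumption 6.1, $\ h^{-2}\sum_{t\le T+1}\mathbb E\big[a_t\sum_{j\in B_t}|p_{t,j}|^3\big]\lesssim\Gamma$.

**Lemma B.2 (Worker potential).** There is a differentiable function $\Phi$ with $0\le\Phi(p)\le\|p\|^2/2$ such that, writing $W=|\nabla\Phi(p)|$ coordinatewise:

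(a) $\nabla_j\Phi(p)=W_j\operatorname{sign}p_j$ and $W_j\le\min(|p_j|,|p_j|^3/h^2)$.

(b) $\|\nabla\Phi(p)-\nabla\Phi(p')\|_1\le7d^{1/4}\|p-p'\|_\infty$.

(c) $\|p_J\|^2\lesssim h^2+\|p_J\|_1\|W\|_1$ for every $J$.

**Lemma B.3 (Worker error).** Under Assumption 6.1, $\ \sum_{t\le T+1}\mathbb E\|p_t\|^2\lesssim d\Gamma$.

The server's input is biased, so Lemma B.3 cannot be applied a second time. Instead we use the fact that a worker's error rises slowly once its mean absolute value is subtracted.

**Lemma B.4.** Let $w_{t,j}=(|p_{t,j}|-a_t)_+$. If $|p_{t,j}|<b_t$, then $w_{t+1,j}\le2b_t$. Otherwise $w_{t+1,j}\le2|p_{t,j}|$ and
$$w_{t+1,j}\le w_{t,j}+2a_t\mathbf 1\{j\in B_t\}+|\delta_{t,j}|+\|\delta_t\|_1/d .$$

**Lemma B.5 (Server potential).** There is a function $\Psi$ on $\mathbb R_+^d$ with $0\le\Psi(M)\le\|M\|^2/2$, and for each $M$ a vector $U\ge0$, such that:

(a) $\Psi(M)-\Psi(M')\le\langle U,M-M'\rangle$ for all $M'\in\mathbb R_+^d$.

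(b) $U_j\le\min(M_j,M_j^3/h^2)$, and $U(\{j:M_j\le b\})\le4d^{1/4}b$ for all $b\ge0$.

(c) $\|M\|^2\lesssim h^2+\|M_{J^c}\|^2+\|M_J\|_1U(J)$ for every $J$.

### Proof of Theorem 6.2

Restore the worker indices. Put $\bar p_t=\operatorname{avg}_ip_t^i$ and $\bar\delta_t=\operatorname{avg}_i\delta_t^i$. For the server, define
$$z_t=\mu_t-\tilde g_{t-1},\quad r_t^0=\hat g_t-\tilde g_{t-1},\quad s_t^0=\|r_t^0\|_1/d,\quad b_t^0=s_t^0+\operatorname{avg}_ib_t^i .$$
Then
$$z_{t+1}=z_t+\bar\delta_t-s_t^0\operatorname{sign}r_t^0,\qquad r_t^0=z_{t+1}-\bar p_{t+1}+s_t^0\operatorname{sign}r_t^0 . \tag{6}$$
Apply Lemma B.1(a) to the server, with target $\hat g_t$ and zero noise. Since $\hat g_0=0$ and $\|\hat g_t-\hat g_{t-1}\|_\infty\le\operatorname{avg}_is_t^i$, Lemma B.1(b) gives
$$d^{1/4}\sum_{t\le T}\mathbb E(b_t^0)^2\lesssim\Gamma . \tag{7}$$

**An envelope for the workers.** Let $X_{t,j}\ge0$ be the unique solution of
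$$X=\operatorname{avg}_i(w_{t,j}^i-X)_+ .$$
It satisfies $X_{t,j}\le\operatorname{avg}_iw_{t,j}^i\le2X_{t,j}$. We also have
$$X_{t+1,j}-X_{t,j}\le\operatorname{avg}_i\ \mathbf 1\{w_{t+1,j}^i>X_{t+1,j}\}\,(w_{t+1,j}^i-w_{t,j}^i)_+ . \tag{8}$$
Indeed, if the left side is positive, subtract the two defining equations and use $(w_{t,j}^i-X_{t,j})_+\ge(w_{t,j}^i-X_{t+1,j})_+$.

Set $M_{t,j}=\max(|z_{t,j}|/4,\,X_{t,j})$. Fix $t\le T$, write $M=M_{t+1}$, and let $U_t$ be its vector from Lemma B.5. We bound $\langle U_t,M-M_t\rangle$ on three sets of coordinates.

**Coordinates where the server error dominates.** Let
$$J_t=\{j:M_j>\max(X_{t+1,j},b_t^0)\}.$$
For $j\in J_t$ we have $|z_{t+1,j}|=4M_j$, while
$$|\bar p_{t+1,j}|+s_t^0\le2X_{t+1,j}+b_t^0<3M_j .$$
By (6), $r^0_{t,j}$ has the sign of $z_{t+1,j}$ and modulus at least $M_j$. Hence
$$\|M_{J_t}\|_1\le ds_t^0,\qquad M_j-M_{t,j}\le(|\bar\delta_{t,j}|-s_t^0)/4\quad(j\in J_t). \tag{9}$$
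These coordinates contribute at most $-s_t^0U_t(J_t)/4+\|M\|\|\bar\delta_t\|$.

**Small coordinates.** Those with $M_j\le b_t^0$ contribute at most $4d^{1/4}(b_t^0)^2$, by Lemma B.5(b).

**Remaining coordinates.** Here $M_j=X_{t+1,j}$, so (8) bounds $M_j-M_{t,j}$. Worker $i$ contributes only where $M_j<w_{t+1,j}^i$. In the first case of Lemma B.4, both $M_j$ and the increment of $w^i_j$ are at most $2b_t^i$. In the second case, $U_{t,j}\le8|p_{t,j}^i|^3/h^2$. The contribution is therefore at most
$$\operatorname{avg}_i\Big[16d^{1/4}(b_t^i)^2+\frac{16a_t^i}{h^2}\sum_{j\in B_t^i}|p_{t,j}^i|^3+2\|M\|\|\delta_t^i\|\Big].$$

**Summation.** Sum Lemma B.5(a) over $t$. Using $\mathbb E\Psi(M_1)\lesssim dD$, Lemma B.1 and (7), we obtain
$$\sum_{t\le T}\mathbb E\,s_t^0U_t(J_t)\lesssim\Gamma+\sum_{t\le T}\mathbb E\big[\|M_{t+1}\|\operatorname{avg}_i\|\delta_t^i\|\big].$$
Outside $J_t$ we have $M_j\le\max(X_{t+1,j},b_t^0)$. Lemma B.5(c) and (9) thus give
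$$\|M_{t+1}\|^2\lesssim h^2+\operatorname{avg}_i\|p_{t+1}^i\|^2+d(b_t^0)^2+d\,s_t^0U_t(J_t).$$
Let $S=\sum_{t\le T}\mathbb E\|M_{t+1}\|^2$. The last two displays, Lemma B.3 and Cauchy–Schwarz yield $S\lesssim d\Gamma+d\sqrt{SD}$. Since $d^2D\le d\Gamma$, we get $S\lesssim d\Gamma$. Finally, $\|\tilde g_t-\mu_t\|\le4\|M_{t+1}\|+\|\bar\delta_t\|$. ∎

### Proof of Theorem 6.5

We follow the descent argument of Richtárik et al. (2021), with Theorem 6.2 in place of contraction. Let $\gamma=\alpha/\sqrt\nu$ and $H_t=\alpha\operatorname{diag}(\hat v_t+\nu)^{-1/2}$. Two applications of Lemma A.1 give $\|\tilde g_t\|_\infty\le49G_\infty$, so $(\gamma/\kappa)I\preceq H_t\preceq\gamma I$.

Write $\nabla_t=\nabla f(x_t)$. Smoothness and polarization of $\langle\nabla_t,H_tm_t\rangle$ give
$$f(x_{t+1})\le f(x_t)-\frac{\gamma}{2\kappa}\|\nabla_t\|^2+\frac\gamma2\|m_t-\nabla_t\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x_{t+1}-x_t\|^2 . \tag{10}$$
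With $x_0=x_1$, convexity of the squared norm gives
$$\|m_t-\nabla_t\|^2\le\beta_1\|m_{t-1}-\nabla_{t-1}\|^2+2(1-\beta_1)\|\tilde g_t-\nabla_t\|^2+\frac{2L^2}{1-\beta_1}\|x_t-x_{t-1}\|^2 .$$
Let $P=\sum_{t\le T}\mathbb E\|x_{t+1}-x_t\|^2$. Theorem 6.2 applies with $\mu_t^i=\nabla f_i(x_t)$, $\eta^2=\sigma^2/\tau$ and $D\le G_1^2/d+L^2P$. Summing the last display yields
$$\sum_{t\le T}\mathbb E\|m_t-\nabla_t\|^2\lesssim d^{1/4}\sigma^2T/\tau+KG_1^2+K^2L^2P .$$
Insert this into the sum of (10). For $\gamma=c/(KL)$ with $c$ small, the coefficient of $P$ is nonpositive. Dividing by $\gamma T/(2\kappa)$ finishes the proof. ∎

### Proof of Theorem 6.6

Fix a smooth, compactly supported $\psi:\mathbb R\to\mathbb R$ with $\psi'(0)=1$ and $|\psi''|\le1$. Choose an absolute constant $C_1$ such that its support lies in $(-C_1/2,C_1/2)$. Start at $x_1=0$ and put
$$\rho=2\sqrt\epsilon,\qquad \omega_*=\sqrt{\nu+(1-\beta_2)\rho^2/d},\qquad \alpha_0=\frac{C_1\omega_*}{(1-\beta_1)\sqrt{1-\beta_2}\,L}.$$

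**Case $\alpha\le\alpha_0$.** First run CD-Adam on linear losses with sample gradients $\rho(e_1+o_k)$. Work on the event of Proposition 5.1, scaled by $\rho$. Put $\omega_t=\sqrt{\hat v_{t,1}+\nu}$, which is nondecreasing.

Let $t_1$ be the first time with $|\tilde g_{t,1}|\ge\rho\lambda$. By the proposition, the average of $\tilde g_{t,1}$ over the first $\lceil4Cd\rceil$ rounds is at most $-\rho/4$. Hence $t_1\lesssim d$.

If $q=\max_{k\le t}|\tilde g_{k,1}|$, then $|m_{t,1}|\le q$ and $\omega_t^2\ge\nu+(1-\beta_2)q^2$. It follows that
$$|m_{t,1}|/\omega_t\le\rho\lambda/\omega_*\quad(t<t_1),\qquad \omega_t\ge\omega_*\quad(t\ge t_1).$$
Also,
$$\sum_{t\le T}m_{t,1}=\sum_{k=0}^{T-1}(1-\beta_1)\beta_1^k\sum_{t\le T-k}\tilde g_{t,1}\le Cd\rho .$$
Removing the first $t_1-1$ terms changes this sum by $O(d\rho)$. Abel summation from $t_1$, with the nonincreasing weights $1/\omega_t$, now gives $\sum_{t\le T}m_{t,1}/\omega_t\le Cd\rho/\omega_*$. Thus, for all $t$,
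$$x_{t,1}\ge-\ell,\qquad \ell:=Cd\rho\,\alpha_0/\omega_* .$$

Define the convex function $f(x)=\phi(\langle e_1,x\rangle)$ by
$$\phi'(u)=\min\{\rho,(\rho+L(u+\ell))_+\}.$$
Give every worker the samples $f(x)+\rho\langle o_k,x\rangle$. The function $f$ is $L$-smooth. For $c$ small enough, the hypotheses give
$$f(0)-\inf f=\rho\ell+\frac{\rho^2}{2L}\le\Delta,\qquad \text{variance}\le\frac{74\tau\rho^2}{R}\le\sigma^2 .$$
Sample gradients have norm $O(\tau\rho)$. On the event above, induction shows that this run coincides with the linear run. So $\nabla f(x_t)=\rho e_1$ for all $t$.

**Case $\alpha>\alpha_0$.** We use the standard device of interpolating a prescribed trajectory, as in Drori and Shamir (2020). Let $\iota=(\lambda,\dots,\lambda)$, a unit vector.

If every gradient equals $\rho\iota$, both compression stages are exact. Then $x_t=-u_t\iota$, where
$$u_{t+1}-u_t\ge\frac{\alpha(1-\beta_1)\rho}{\sqrt{\nu+\rho^2/d}}\ge\frac{C_1\rho}{L}.$$
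Let every sample loss equal
$$f(x)=\frac{\rho^2}L\sum_{t\ge1}\psi\Big(\frac L\rho\big(\langle\iota,x\rangle+u_t\big)\Big).$$
The summands have disjoint supports. Hence $f$ is $L$-smooth, $|f|\lesssim\rho^2/L$ and $\|\nabla f\|\lesssim\rho$, so Assumption 6.4 holds. Since $\nabla f(-u_t\iota)=\rho\iota$, the algorithm follows the prescribed trajectory forever. ∎

## C Supporting Lemmas

### Proof of Lemma B.1

(a) Let $q_t=p_t-s_t\theta_t$. Since $\langle p_t+\xi_t,\theta_t\rangle=ds_t$,
$$\|q_t\|^2\le\|p_t\|^2-ds_t^2+2\sqrt d\,s_t\|\xi_t\|,\qquad \|q_t\|_1\le2ds_t+\sqrt d\,\|\xi_t\| .$$
Expanding $p_{t+1}=q_t+\delta_t$ and applying Young's inequality gives
$$\|p_{t+1}\|^2\le\|p_t\|^2-\tfrac d2s_t^2+C\|\xi_t\|^2+Cd\|\delta_t\|_\infty^2 .$$
Sum over $t$.

(b) Combine (a) with $a_t\le s_t+\|\xi_t\|/\sqrt d$.

(c) Put $F_t=\|p_t\|_\infty$. Coordinates with $|p_{t,j}|>\|\xi_t\|$ step in the direction of zero. So if $F_t\ge\|\xi_t\|+2s_t$, then $\|q_t\|_\infty\le F_t-s_t$. Otherwise we use $\|q_t\|_\infty\le F_t+s_t$. In both cases,
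$$\|q_t\|_\infty^2\le F_t^2-2s_tF_t+4s_t\|\xi_t\|+9s_t^2 .$$
Since $a_t\ge F_t/d$, we have $2F_t\|\delta_t\|\le a_tF_t+d\|\delta_t\|^2$. Therefore
$$F_{t+1}^2\le F_t^2-2s_tF_t+a_tF_t+C\big(\sqrt d\,b_t^2+\|\xi_t\|^2/\sqrt d+d\|\delta_t\|^2\big).$$
Jensen's inequality gives $\mathbb E[s_t\mid\mathcal F_{t-1}]\ge a_t$. Summing and using (b),
$$\sum_{t\le T+1}\mathbb E\,a_tF_t\lesssim\eta^2T/\sqrt d+dD .$$
By (5), $\sum_{j\in B_t}|p_{t,j}|^3\le4F_t\|\xi_t\|^2$. Conditioning on $\mathcal F_{t-1}$ bounds the quantity in (c) by $4\eta^2/h^2=4d^{-1/4}$ times the last sum. This is $O(\Gamma)$. ∎

### Proof of Lemma B.2

Define the convex function
$$\Phi(p)=\min_{u+u'=p}\Big\{\frac{\|u\|_4^4}{4h^2}+\frac12\|u'\|_8^2\Big\}.$$
Taking $u=0$ shows $\Phi(p)\le\|p\|^2/2$.

We use two standard facts (Beck, 2017, Example 5.11 and Theorem 5.8). The function $\frac12\|\cdot\|_8^2$ is 7-smooth with respect to $\|\cdot\|_8$. For a convex function and any norm, the quadratic upper bound with a given constant is equivalent to the gradient being Lipschitz with that constant in the dual norm.

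Let $(u,u')$ be optimal for $p$, and let $g$ be the gradient of $\frac12\|\cdot\|_8^2$ at $u'$. Testing the pair $(u,u'+e)$ gives
$$\Phi(p+e)\le\Phi(p)+\langle g,e\rangle+\tfrac72d^{1/4}\|e\|_\infty^2 . \tag{11}$$
Together with convexity, this shows $\nabla\Phi(p)=g$ and proves (b).

The case $p=0$ of (a) and (c) is trivial. For $p\ne0$, optimality forces $u'\neq0$ and
$$g_j=u_j^3/h^2=(u_j')^7/\|u'\|_8^6 .$$
Thus $u_j$ and $u_j'$ have the same sign, and $|u_j|+|u_j'|=|p_j|$. This proves (a).

For (c), Cauchy–Schwarz gives
$$\|u_J\|^4\le\|u_J\|_1\|u_J\|_3^3\le h^2\|p_J\|_1\|W\|_1 .$$
Also $\|W\|_1=\|u'\|_7^7/\|u'\|_8^6\ge\|u'\|_\infty$, so $\|u'_J\|^2\le\|p_J\|_1\|W\|_1$. These two bounds imply (c). ∎

### Proof of Lemma B.3

Let $W_t=|\nabla\Phi(p_t)|$ and $S=\sum_{t\le T}\mathbb E\|p_t\|^2$. By (4), (11) and Lemma B.2,
$$\|W_{t+1}-W_t\|_1\le7d^{1/4}b_t, \tag{12}$$
$$\Phi(p_{t+1})\le\Phi(p_t)-s_tW_t(A_t)+s_tW_t(B_t)+\|p_t\|\|\delta_t\|+\tfrac72d^{1/4}b_t^2 . \tag{13}$$

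**Step 1: a harmful step is repaid in the next round.** By (4), $s_t\le a_t+a_{t+1}+\|\delta_t\|_1/d$. Using (12) and $\|W_t\|_1\le\sqrt d\,\|p_t\|$,
$$\begin{aligned}s_tW_t(B_t)\le{}&a_{t+1}W_{t+1}(B_t\cap A_{t+1})+a_tW_t(B_t)+a_{t+1}W_{t+1}(B_{t+1})\\&+\|p_t\|\|\delta_t\|+7d^{1/4}b_t^2 .\end{aligned}$$
By Lemmas B.1 and B.2(a), all terms on the right except the first have total expectation $O(\Gamma+\sqrt{SD})$ over $t\le T$.

For the first term, put $\zeta=\langle\operatorname{sign}p_{t+1},\xi_{t+1}\rangle/d$. Then $a_{t+1}\le s_{t+1}-\zeta$, so this term is at most
$$s_{t+1}W_{t+1}(B_t\cap A_{t+1})-\zeta W_{t+1}(B_t)+\zeta W_{t+1}(B_t\cap B_{t+1}).$$
The middle term has mean zero because $W_{t+1}(B_t)$ is $\mathcal F_t$-measurable.

For the last term, $|\zeta|\le\|\xi_{t+1}\|/\sqrt d$, and
$$W_{t+1}(B_t\cap B_{t+1})\le\frac{2\|\xi_{t+1}\|}{h^2}\|(p_{t+1})_{B_t}\|^2\le\frac{2\|\xi_{t+1}\|}{h^2}\big(2\|\xi_t\|+\sqrt d\,b_t\big)^2 .$$
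Conditioning on $\mathcal F_t$ shows that this term has expectation $O\big(d^{1/4}(\eta^2/d+\mathbb Eb_t^2)\big)$. Its sum over $t\le T$ is $O(\Gamma)$. We conclude that
$$\sum_{t\le T}\mathbb E\,s_tW_t(B_t)\le\sum_{t=2}^{T+1}\mathbb E\,s_tW_t(B_{t-1}\cap A_t)+C\big(\Gamma+\sqrt{SD}\big).$$
Since $\xi_{T+1}=0$, we have $W_{T+1}(B_{T+1})=0$. Summing (13) up to $T+1$ and using $\mathbb E\Phi(p_1)\le dD$ therefore gives
$$\sum_{t=2}^{T+1}\mathbb E\,s_tW_t(A_{t-1}\cap A_t)\lesssim\Gamma+\sqrt{SD}. \tag{14}$$

**Step 2: two quiet rounds reduce the error.** For $2\le t\le T+1$, let $\Omega_t$ be the event that $\|\xi_{t-1}\|$ and $\|\xi_t\|$ are both at most $2\eta$. Markov's inequality gives $\mathbb P(\Omega_t\mid\mathcal F_{t-2})\ge\frac12$.

On $\Omega_t$, (5) and Lemma B.2(a) give
$$W_{t-1}(B_{t-1})+W_t(B_t)\lesssim\eta^3/h^2=d^{1/4}\eta/\sqrt d .$$
With (12), this yields
$$\|W_t\|_1\le W_t(A_{t-1}\cap A_t)+Cd^{1/4}\big(\eta/\sqrt d+b_{t-1}\big).$$
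By (5) and Lemma B.2(c) with $J=A_t$, we also have $\|p_t\|^2\lesssim h^2+ds_t\|W_t\|_1$ on $\Omega_t$. Hence (14) and Lemma B.1(b) imply
$$\sum_{t=2}^{T+1}\mathbb E\big[\|p_t\|^2\mathbf 1_{\Omega_t}\big]\lesssim d\Gamma+d\sqrt{SD}.$$
Since $p_{t-1}$ is $\mathcal F_{t-2}$-measurable,
$$\mathbb E\|p_{t-1}\|^2\le2\,\mathbb E\big[\|p_{t-1}\|^2\mathbf 1_{\Omega_t}\big]\le4\,\mathbb E\big[\|p_t\|^2\mathbf 1_{\Omega_t}\big]+4d\,\mathbb Eb_{t-1}^2 .$$
Thus $S\lesssim d\Gamma+d\sqrt{SD}$, and so $S\lesssim d\Gamma$. The term $t=T+1$ is covered by (4) and Lemma B.1(b). ∎

### Proof of Lemma B.4

Both size bounds follow from $|p_{t+1,j}|\le|p_{t,j}|+b_t$. Now suppose $|p_{t,j}|\ge b_t\ge s_t$. By (4),
$$a_{t+1}\ge|a_t-s_t|-\|\delta_t\|_1/d .$$
For $j\in A_t$, use $|p_{t+1,j}|\le|p_{t,j}|-s_t+|\delta_{t,j}|$ and $|a_t-s_t|\ge a_t-s_t$. For $j\in B_t$, use $|p_{t+1,j}|\le|p_{t,j}|+s_t+|\delta_{t,j}|$ and $|a_t-s_t|\ge s_t-a_t$. In each case $s_t$ cancels from $|p_{t+1,j}|-a_{t+1}$, which gives the claim. ∎

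### Proof of Lemma B.5

Let $\operatorname{rk}(j)$ be the position of $M_j$ in a decreasing ordering of $M$. Define
$$\varphi_k(x)=\int_0^x\min\Big(\frac{u^3}{h^2},\frac uk\Big)du,\qquad \Psi(M)=\sum_j\varphi_{\operatorname{rk}(j)}(M_j),\qquad U_j=\varphi_{\operatorname{rk}(j)}'(M_j).$$

(a) For $k<l$, the function $\varphi_k-\varphi_l$ is nondecreasing. An exchange argument shows that the decreasing ordering maximizes the sum over all assignments of ranks. Using the ranks of $M$ for $M'$ gives $\Psi(M')\ge\sum_j\varphi_{\operatorname{rk}(j)}(M'_j)$. Each $\varphi_k$ is convex, so (a) follows.

(b) Use the definition of $U$ and $\sum_{k\le d}1/k\le1+\ln d\le4d^{1/4}$.

(c) Let $J_1=\{j\in J:U_j=M_j^3/h^2\}$ and $J_2=J\setminus J_1$. Cauchy–Schwarz gives
$$\|M_{J_1}\|^4\le h^2\|M_J\|_1U(J).$$
List $J_2$ as $j_1,j_2,\dots$ in increasing rank. If $\operatorname{rk}(j_k)\ge2k$, then $M_{j_k}$ is at most the $k$-th largest entry outside $J_2$. These indices have total squared mass at most $\|M_{J^c}\|^2+\|M_{J_1}\|^2$.

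If some $k$ has $\operatorname{rk}(j_k)<2k$, take the first one. Then
$$U(J)\ge\sum_{l\le k}\frac{M_{j_l}}{\operatorname{rk}(j_l)}\ge\frac{M_{j_k}}2,\qquad\text{so}\qquad \sum_{l\ge k}M_{j_l}^2\le2\|M_J\|_1U(J).$$
Combining these bounds proves (c). ∎

### Proof of Proposition 5.1

**Step sizes.** The inputs (2) have entries bounded by 11, so Lemma A.1 bounds all estimates and residuals coordinatewise by an absolute constant. Set $Z_0=0$. By (3), each worker's estimate satisfies $y_{t,2}=\lambda Z_t+O(1/d)$, and $\tilde g_{t,2}=\hat g_{t,2}+O(1/d)$.

Applying (3) again gives an absolute constant $C_0$ such that the worker and server steps satisfy
$$\big|s_t-\lambda|Z_t-Z_{t-1}|\big|\le C_0/d,\qquad s_t^0\le2\lambda+C_0/d .$$
Take $c_0=1/(4\sqrt{C_0+1})$. Take $d_0$ large enough that $R\ge12$, $\ 3\lambda+2(C_0+1)/d\le\frac12$ and $2de^{-\sqrt d/2}\le\frac12$.

**One worker.** Define
$$Y_t=y_{t,1}+\lambda|Z_t|,\qquad \chi_t=\mathbf 1\{t\text{ even},\ Z_{t-1}=1,\ Z_t=-1\}.$$
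We claim that
$$Y_t\le\max\{Y_{t-1}+C_0/d-2\lambda\chi_t,\ -3\}. \tag{15}$$
There are three cases.

1. If $y_{t-1,1}\le-4$, then $Y_t\le-4+s_t+\lambda\le-3$.
2. If the batch has no outlier, then $Z_t=\chi_t=0$ and $Y_t\le y_{t-1,1}+s_t\le Y_{t-1}+C_0/d$.
3. Otherwise $g_{t,1}\le-4<y_{t-1,1}$, so the first coordinate moves down and
$$Y_t\le Y_{t-1}+C_0/d-\lambda\big(|Z_{t-1}|+|Z_t-Z_{t-1}|-|Z_t|\big).$$
The bracket is nonnegative, and it equals 2 when $\chi_t=1$.

We control (15) by the classical exponential bound for a queueing recursion. Since
$$\mathbb P(Z_t=1)=\mathbb P(Z_t=-1)=\frac\tau N\cdot\frac{N-\tau}{N-1}\ge\frac1{2R},$$
the variables $\chi_{2k}$ are i.i.d. with mean $q\ge1/(4R^2)\ge4(C_0+1)/\sqrt d$. Extend this i.i.d. sequence to all $k\in\mathbb Z$, and put
$$\Lambda_t=\frac{C_0+1}{d}-2\lambda\chi_t,\qquad Q_t=\sup_{k\ge0}\sum_{u=t-k+1}^t\Lambda_u .$$
Then $Q_t\ge\max(0,Q_{t-1}+\Lambda_t)$. Induction in (15) gives
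$$Y_t\le Q_t-\min(t/d,3). \tag{16}$$
Each complete pair of increments satisfies
$$\mathbb E\,e^{\sqrt d(\Lambda_{2k-1}+\Lambda_{2k})}\le e^{2(C_0+1)/\sqrt d-q/2}\le1 .$$
Incomplete pairs add at most $2(C_0+1)/d\le\frac12$ to any sum. Ville's inequality for nonnegative supermartingales gives $\mathbb P(Q_t>\frac12+x)\le e^{-x\sqrt d}$ for $x\ge0$. Hence $\mathbb E(Q_t-1)_+\le e^{-\sqrt d/2}$.

**The server.** Let $\Xi_t=\operatorname{avg}_i(Q_t^i-1)_+$. By (16), $\hat g_{t,1}\le-2+\Xi_t$ for $t\ge3d$.

If the server's first coordinate moves up, then $\tilde g_{t,1}\le\hat g_{t,1}+1$. If it moves down, its step is at least $1/d$ times its residual, so
$$\tilde g_{t,1}\le(1-1/d)\tilde g_{t-1,1}+\hat g_{t,1}/d .$$
In both cases $E_t=(\tilde g_{t,1}+1)_+$ satisfies $E_t\le(1-1/d)E_{t-1}+\Xi_t$ for $t\ge3d$. Since $E_t\lesssim1$ at all times,
$$\sum_{t\le T}\tilde g_{t,1}\le\sum_{t\le T}(E_t-1)\le Cd-T+d\sum_{t\le T}\Xi_t . \tag{17}$$

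The sequence $(\Xi_{2k-1}+\Xi_{2k})_k$ is stationary and nonnegative, with mean at most $2e^{-\sqrt d/2}$. The maximal ergodic inequality states that the running averages of such a sequence ever exceed $x$ with probability at most its mean divided by $x$. Take $x=1/d$. With probability at least $1-2de^{-\sqrt d/2}$, we have $d\sum_{t\le T}\Xi_t\le\lceil T/2\rceil$ for all $T$. Substituting into (17) completes the proof. ∎
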